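# Volatility-controlled Policy Search from Short Trajectories and its Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## 1 Notation Systems

- $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ is an MDP with initial distribution $\mu_0$, finitely many actions and $|r|\le1$. Each pair $(s,a)$ is a vector in the unit ball of $\mathbb R^d$. Policies are stationary.
- $\nu_\pi$ and $\sigma_\pi$ are the normalized discounted occupancy measures on states and on state-action pairs.
- $J_\lambda(\pi)=\mathbb E_{\sigma_\pi}[r]-\lambda\mathbb V_{\sigma_\pi}(r)$ is the reward-volatility objective, where $\lambda>0$. The *gap* of $\pi$ is $\sup_{\pi'}J_\lambda(\pi')-J_\lambda(\pi)$.
- For $y\in[-1,1]$, the augmented reward is $\tilde r_y=r-\lambda r^2+2\lambda ry$. As in [1, 2],
$$J^y_\lambda(\pi):=\mathbb E_{\sigma_\pi}[\tilde r_y]-\lambda y^2=J_\lambda(\pi)-\lambda(y-\mathbb E_{\sigma_\pi}[r])^2.\tag{1}$$
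- $\tilde V_{\pi,y}$ and $\tilde Q_{\pi,y}$ are the value functions of $\tilde r_y$, multiplied by $1-\gamma$. They are bounded by $B=1+3\lambda$.
- $\mathcal F$ is the critic class, and $\mathcal N(\mathcal F,u)$ is its sup-norm covering number.
- $L$ is the number of transitions in a trajectory, and $\Gamma=\gamma^L$.
- $\rho$ is the distribution from which trajectories start. The constant $\kappa>1$ bounds its mismatch with $\nu_\pi$ (Assumption 3).
- For $q\ge1$, the generalized Kantorovich constant [10] is
$$\mathcal K(\kappa,q)=\max\{\mathbb E[Z^q]/(\mathbb E Z)^q:\ 1\le Z\le\kappa\}.$$
- The **critical exponent** $p^*>1$ is the unique solution of
$$\gamma^L\,\mathcal K\Big(\kappa,\frac{p^*}{p^*-1}\Big)=1.\tag{2}$$
- $\Sigma=\frac{\log\kappa}{\kappa-1}-1-\log\frac{\log\kappa}{\kappa-1}>0$ is the logarithm of Specht's ratio [11].
- $\tilde{\mathcal O}$ hides logarithms and constants that depend on $\gamma,L,\kappa,\lambda,|\mathcal A|$ and $\mathcal F$.

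## 2 Algorithm Details

Xu et al. [1] propose STOPS as a way to control volatility using only short-term trajectories. They state an $\mathcal O(1/\sqrt K)$ rate in the number of iterations $K$, up to error terms. Their analysis draws transitions from the occupancy measure of the current policy. Producing one such draw ordinarily takes a rollout of about $1/(1-\gamma)$ steps, so a learner whose trajectories are really short must start them from some other distribution.

We determine the best possible rate when that distribution is correct up to a factor $\kappa$. The lower bound covers every learner of the following form.

**Algorithm 1: A general short-trajectory learner**

1. **Input:** $\gamma,\lambda,\kappa,\mu_0,\mathcal F$ and a budget $n$.
2. **Repeat** $n$ times: draw $s_0\sim\rho$ and make $L$ transitions, observing all states and rewards. Actions may depend on everything seen so far.
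3. **Output:** any policy.

The upper bound replaces the TD critic by a family of tests. We describe them in units where $B=1$. Given $n$ trajectories of a deterministic policy $\pi$, let $\mathcal G$ consist of the functions $s\mapsto f(s,\pi(s))$ with $f\in\mathcal F$, clipped to $[-1,1]$. For $f\in\mathcal G$, put
$$\Delta_f=f(s_0)-(1-\gamma)\sum_{t<L}\gamma^t\tilde r_y(s_t,a_t)-\Gamma f(s_L).$$
Let $\eta=1/\log^2n$ and $\mathcal T=\{2(1+\eta)^{-k}:k\ge0\}\cap[1/n,2]$. For $x\in\mathcal T$, let $\mathcal G_x\subset\mathcal G$ be a smallest $\eta x$-net, and set
$$\Lambda_x=\log(4n|\mathcal T||\mathcal G_x|^3),\qquad \varepsilon_x=\frac{\Lambda_x}{n\eta x}.$$
We say that $f$ *passes* if, for all $x\in\mathcal T$ and all sets $E=\{f_1-f_2>x\}$ with $f_1,f_2\in\mathcal G_x$,
$$\big|\hat{\mathbb E}[\mathbf 1_E(s_0)\Delta_f]\big|\le8\eta x\,\hat\rho(E)+8\varepsilon_x.\tag{3}$$
Here $\hat{\mathbb E}$ and $\hat\rho$ are empirical averages.

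**Algorithm 2: Policy search with a level-set critic**

1. **Input:** accuracy $\epsilon\in(0,1)$ and batch size $T$.
2. **Initialization:**
   - Set $\epsilon'=(1-\gamma)\epsilon/(24\kappa^4)$ and $K=1+\lceil\kappa^2\log(8B/\epsilon)\rceil$.
   - Let $\mathcal Y$ be a smallest $\frac12\sqrt{\epsilon/\lambda}$-net of $[-1,1]$.
   - Let $\Pi$ contain one greedy policy for each member of a smallest $\epsilon'$-net of $\mathcal F$. Pick any $\pi_{1,y}\in\Pi$.
3. **For** $k=1,\dots,K$, draw two fresh batches of $T$ trajectories with uniformly random actions. For each $y\in\mathcal Y$:
   - **Critic update:** keep the trajectories of the first batch whose $L$ actions all agree with $\pi_{k,y}$. Let $\hat V_{k,y}$ be any function that passes, or $0$ if none does.
   - **Policy update:** using the second batch, let $\pi_{k+1,y}$ maximize over $\pi\in\Pi$ the score
$$\hat{\mathbb E}\big[|\mathcal A|\,\mathbf 1\{a_0=\pi(s_0)\}\big((1-\gamma)\tilde r_y(s_0,a_0)+\gamma\hat V_{k,y}(s_1)\big)\big].$$
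4. **Output:** the policy $\pi_{K,y}$ with the largest value of $\mathbb E_{\mu_0}[\hat V_{K,y}]-\lambda y^2$.

Algorithm 2 serves to show that the lower bound is tight. We do not claim that it is computationally efficient.

## 3 Theoretical Analysis Details

Section 3.1 states the results. Section 3.2 gives the assumptions and discusses earlier work. The remaining sections contain the proofs.

### 3.1 Overview

**Theorem 1.** (Lower Bound) For every $\kappa>1$ there is a constant $c_\kappa>0$ with the following property. Let $\gamma$ and $L$ satisfy $p^*\ge2$, and let $0<\epsilon\le c_\kappa\lambda$.

(a) For every learner that uses at most $(c_\kappa\lambda/\epsilon)^{p^*}$ trajectories, there is an instance on which its gap exceeds $\epsilon$ with probability at least $1/3$. This holds even if $r$ and $\rho$ are known. The instance has the following properties.

- It has two actions and $d=16$.
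- Assumptions 1–3 hold with $\mathcal F=\mathcal F_{\Upsilon,\infty}$, $\Upsilon=C(1+\lambda)$ and $c=160\kappa$, where $C$ is an absolute constant.
- All $\tilde Q_{\pi,y}$ lie in a fixed bounded subset of a seven-dimensional space.
- Every policy has mean reward zero, and $\nu_\pi\le2\nu_{\pi'}$ for all $\pi,\pi'$.

(b) One can also require $\rho=\mu_0$. The exponent is then $p^*-1$, and the constant depends on $\kappa,\gamma,L$.

**Theorem 2.** (Matching Upper Bound) Let Assumptions 1 and 3 hold, and suppose that $\log\mathcal N(\mathcal F,u)=\mathcal O(u^{-b}\log(e/u))$ on $(0,1]$ for some $b\ge0$. With a suitable $T$, Algorithm 2 uses
$$\tilde{\mathcal O}\big(\epsilon^{-\max\{p^*,\,2+b\}}\big)$$
trajectories and has gap at most $\epsilon$ with probability at least $9/10$. One may take $b=2$ for $\mathcal F_{\Upsilon,\infty}$, and $b=0$ for bounded finite-dimensional classes.

The theorems have four consequences.

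1. **The exponent is exact.** For the network class of [1], the minimax number of trajectories is $\tilde\Theta(\epsilon^{-p^*})$ whenever $p^*\ge4$. For finite-dimensional critics this holds whenever $p^*\ge2$.

2. **Short trajectories destroy the $1/\sqrt K$ rate.** Lemma 1 gives
$$p^*=\frac{\Sigma}{L\log(1/\gamma)}+\mathcal O_\kappa(1).$$
For $\gamma=0.99$ and $L=1$, a mismatch $\kappa=2$ gives $p^*>6.9$, and $\kappa=4$ gives $p^*>24$. Running $K$ iterations with $K^a$ trajectories each leaves a worst-case gap $\Omega(K^{-(1+a)/p^*})$.

3. **There is a sharp critical length.** For finite-dimensional critics, $\tilde{\mathcal O}(\epsilon^{-2})$ trajectories suffice in the worst case if and only if
$$\gamma^L\le\frac{4\kappa}{(1+\kappa)^2}.$$

4. **Any mismatch is exponentially costly.** Fix $\kappa>1$, however close to $1$, and take the constant accuracy $\epsilon=c_\kappa\lambda/e$. With $H=1/\log(1/\gamma)$ and $p^*\ge2$, at least $e^{\Sigma H/L}$ trajectories are needed. A budget polynomial in $H$ therefore requires $L=\Omega(H/\log H)$.

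Two cases remain partly open. For the network class with $2\le p^*<4$, we only place the exponent in $[p^*,4]$. When $\rho=\mu_0$ is imposed and $p^*\ge4$, we only place it in $[p^*-1,p^*]$.

The proofs fit together as follows.

```
Lemma 1 --> Lemmas 2, 3, 4, 5 ------------------> Theorem 1
Lemma 1 --> Lemma 9 --> Lemma 6 --+
                    Lemmas 7, 8 --+-------------> Theorem 2
```

### 3.2 Assumptions

**Assumption 1.** (Critic Class) $\tilde Q_{\pi,y}\in\mathcal F$ for all $\pi$ and all $y\in[-1,1]$.

The class used in [1] is
$$\mathcal F_{\Upsilon,\infty}=\Big\{X\mapsto f_0(X)+\mathbb E_{w\sim N(0,I_d/d)}\big[\mathbf 1\{w^\top X>0\}X^\top\iota(w)\big]:\ \|\iota(w)\|_\infty\le\Upsilon/\sqrt d\Big\},$$
where $X=(s,a)$ and $f_0$ is the initial network. We take $f_0=0$, as under symmetric initialization.

**Assumption 2.** (Regularity) $\sigma_\pi(|w^\top(s,a)|\le u)\le cu$ for all $\pi$, all unit vectors $w$ and all $u>0$.

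**Assumption 3.** (Start Mismatch) For each $\pi$ there is $c_\pi>0$ with $c_\pi\nu_\pi\le\rho\le\kappa c_\pi\nu_\pi$.

Since $\rho$ and $\nu_\pi$ are probability measures, Assumption 3 implies
$$\kappa^{-1}\nu_\pi\le\rho\le\kappa\nu_\pi.\tag{4}$$

Assumptions 1 and 2 come from [1]. That paper also assumes that the mean return of the $k$-th iterate falls short of that of the optimal policy by at most $c_3/\sqrt k$. Our hard instances satisfy this for every $c_3$, because all means are zero. Assumption 3 takes the place of exact on-policy sampling. Thus Theorem 1 does not contradict [1]. It shows that the rate stated there depends on this exactness, whatever algorithm is used.

The closest lower bounds assume one-sided coverage. Foster et al. [3] prove two for single transitions. The first places data on unreachable states, which (4) excludes. The second is $\Omega(\min\{|\mathcal S|^{1/3}/\log^2|\mathcal S|,\,2^{C/32},\,2^{1/(1-\gamma)}\})$ for concentrability $C\ge64$, so it stays bounded when $C$ is fixed. Jia et al. [4] characterize policy evaluation through an aggregated concentrability coefficient, and obtain a $2^{\Omega(H)}$ bound with concentrability $\mathcal O(H^3)$. Li [7] studies resets with a policy class in place of a critic class. On the positive side, Tkachuk et al. [5] show that full trajectories suffice under concentrability and linear all-policy realizability.

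Theorem 1 holds under two-sided coverage with a constant arbitrarily close to $1$, and it allows adaptive actions. To our knowledge, no earlier result determines the accuracy exponent in this setting or its dependence on $L$.

Several ingredients are borrowed. Hiding a latent type in a large state space follows [3, 4], and geometric amplification of a small value appears in [8]. Testing on level sets of pairs of candidates is in the spirit of Xie and Jiang [6]. The outer search over $y$ follows the bilevel view of Xia and Ma [9]. The new ingredients are the moment inequality of Lemma 9 and a construction that attains its critical exponent for every $L$.

### 3.3 Proof of Theorem 1

We begin with the properties of $p^*$, which are proved in Section 3.5.

**Lemma 1.** (Critical Exponent) For $q>1$, the maximum defining $\mathcal K$ is attained by a nonconstant $Z\in\{1,\kappa\}$, and
$$\mathcal K(\kappa,q)=\frac{\kappa^q-\kappa}{(q-1)(\kappa-1)}\left(\frac{(q-1)(\kappa^q-1)}{q(\kappa^q-\kappa)}\right)^q.$$
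In particular, $\mathcal K(\kappa,2)=(1+\kappa)^2/(4\kappa)$. The function $\log\mathcal K(\kappa,\cdot)$ is convex and increases continuously from $0$ to $\infty$ on $[1,\infty)$. Moreover,
$$\frac{\Sigma}{\log(1/\Gamma)}\le p^*-1\le\frac{\Sigma}{\log(1/\Gamma)}+\frac{\log^2\kappa}{8\Sigma}.\tag{5}$$

The hard instance is a ladder on which a small value is multiplied by a random factor once every $L$ steps. The start distribution biases that factor just enough to hide the sign of the value. The sign is revealed only at the top of the ladder.

**Multipliers.** In this section, $p=p^*\ge2$ and $q=p/(p-1)\le2$. Rescale the maximizer in Lemma 1 to have mean one. It takes values $W_-<1<W_+=\kappa W_-$ with probabilities $\alpha_-,\alpha_+$. For $i\in\{\pm1\}$, put
$$\beta_i=\alpha_iW_i,\qquad g_i=W_i^{q-1}.$$
Then $\beta$ is a probability vector, and (2) gives
$$\alpha_ig_i^{p-1}=\beta_i,\qquad\Gamma\sum_i\beta_ig_i=1.\tag{6}$$
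Consequently,
$$g_-<1<1/\Gamma<g_+\le\kappa,\qquad p(g_+-g_-)\le p(\kappa^{q-1}-1)\le q(\kappa-1)\le2\kappa.\tag{7}$$

**Levels.** Take parameters $0<x_0\le\tau\le1/(2\kappa^2)$ and $0<\delta\le1/(2\kappa)$, to be fixed later. For $0<x\le\tau$, define
$$\zeta_i=x\,|g_i-1/\Gamma|\le\tfrac12,\qquad x_i=\frac{g_ix}{1-\zeta_i}.$$
By (6) and (7),
$$(1-\zeta_i)x_i-i\zeta_i=x/\Gamma,\qquad\beta_+\zeta_+=\beta_-\zeta_-.\tag{8}$$
The *levels* are the numbers generated from $x_0$ by the maps $x\mapsto x_\pm$, applied only when $x\le\tau$. Levels above $\tau$ are *top* levels. Every level is at most $2\kappa\tau<\Gamma$.

**States.** There is a decision label $\mathsf D$, two absorbing labels $\mathsf T_{\pm1}$, and a ladder label $(x,j)$ for each level $x$ and phase $0\le j<L$. Encode the labels injectively by
$$\phi(\mathsf D)=(0,0,1,0),\qquad\phi(\mathsf T_\chi)=(\chi,0,0,0),\qquad\phi(x,j)=(0,\gamma^{-j}x,0,j/L).$$
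The states with label $o$ form a product of five spheres,
$$\mathcal S_o=\Big\{(s^1,\dots,s^5)\in(\mathbb R^3)^5:\ 16\|s^k\|^2=2+\phi_k(o)\text{ for }k\le4,\ \ 16\|s^5\|^2=7-\sum_k\phi_k(o)\Big\}.$$
Let $m_o$ be the uniform distribution on $\mathcal S_o$. The actions are $a=\pm1/4$. Thus $(s,a)$ is a unit vector in $\mathbb R^{16}$, and every sphere has radius at least $1/4$.

The reward $r(s)$ is the first coordinate of $s^1$. Let $z(s)$ be $\sqrt8$ times the first coordinate of $s^2$. A coordinate of a uniform point on a two-sphere is uniform on an interval. Hence
$$\mathbb E_{m_o}[r]=0,\qquad\mathbb E_{m_o}[r^2]=\frac{2+\phi_1(o)}{48},\tag{9}$$
and $z$ is uniform on $[-1,1]$ under $m_{\mathsf D}$.

**Types.** An instance is indexed by a sign $\theta\in\{\pm1\}$ and a vector $\omega=(\omega_0,\dots,\omega_{M-1})\in[0,1)^M$. Let $\psi(s)\in[0,M)$ be the longitude of $s^5$ multiplied by $M/(2\pi)$. A ladder state has *type* $+1$ if
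$$(\psi+\omega_{\lfloor\psi\rfloor})\bmod1<\beta_+,$$
and type $-1$ otherwise. Under $m_o$, type $i$ has probability $\beta_i$ and is independent of $s^1,\dots,s^4$.

**Transitions.** Put $\xi=\delta(1-\gamma)/\gamma\le1/2$. The label moves as follows.

- $\mathsf T_\chi$ stays $\mathsf T_\chi$.
- $\mathsf D$ moves to $(x_0,0)$ with probability $\xi(1+4\delta az)$, and otherwise stays.
- $(x,j)$ moves to $(x,j+1)$ if $j<L-1$.
- $(x,L-1)$ makes a *jump*.
  - If $x\le\tau$ and the type is $i$, it moves to $\mathsf T_{-i\theta}$ with probability $\zeta_i$, and otherwise to $(x_i,0)$.
  - If $x>\tau$, it moves to $\mathsf T_\chi$ with probability $(1+\chi\theta x/\Gamma)/2$.

Given the new label $o$, the new state is drawn from $m_o$. On the ladder this draw is conditioned on a type. At phase $0$ the type is drawn afresh from $\alpha$, and at later phases it is kept.

Both $\mu_0$ and $\rho$ will be mixtures of the $m_o$, with weights independent of $\theta$ and $\omega$.

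Start from $m_{\mathsf D}$, and let $t_1$ be the time of entry to the ladder. This time is geometric, so
$$\ell_\pi:=\mathbb E[\gamma^{t_1}]=\frac{\delta(1+\delta\bar z_\pi)}{1+\delta(1+\delta\bar z_\pi)},\qquad \bar z_\pi=\mathbb E_{s\sim m_{\mathsf D},\,a\sim\pi}[4az].$$
As $\pi$ varies, $\bar z_\pi$ ranges over $[-\frac12,\frac12]$. Therefore
$$\ell_\pi=\delta(1+\mathcal O(\delta)),\qquad\max_\pi\ell_\pi-\min_\pi\ell_\pi\ge\delta^2/4.\tag{10}$$

**Lemma 2.** (Realizability and Regularity) Every policy has mean reward zero, and
$$J_\lambda(\pi)=-\frac{\lambda}{48}\,\mu_0(\mathcal S_{\mathsf D})\,\theta x_0\ell_\pi+\text{a term independent of }\pi.\tag{11}$$
Assumption 1 holds for both classes named in Theorem 1. If Assumption 3 holds, then Assumption 2 holds with $c=160\kappa$.

*Proof.* Let $U=(1-\gamma)\mathbb E\sum_t\gamma^t\phi_1(s_t)$. On $\mathsf T_\chi$ it equals $\chi$. On the ladder, the bounded function $\theta\gamma^{-j}x$ solves the Bellman equation. At a non-top jump this is the first identity in (8), which holds for each type separately. The other cases are immediate. So $U=\theta\phi_2$ on the ladder, and $\mathbb E_{m_{\mathsf D}}[U]=\theta x_0\ell_\pi$.

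By (9), the mean reward is zero and $J_\lambda(\pi)=-\frac\lambda{48}(2+\mathbb E_{\mu_0}[U])$. This proves (11). The same computation gives
$$\tilde Q_{\pi,y}=(1-\gamma)\tilde r_y-\frac\lambda{48}\Big(2\gamma+\gamma\phi_1+\theta\phi_2+\gamma\theta x_0\phi_3\big[\ell_\pi+(1-\ell_\pi)\xi(1+4\delta az)\big]\Big).$$
This is a combination of the seven functions
$$1,\quad r,\quad r^2,\quad\phi_1,\quad\phi_2,\quad\phi_3,\quad\phi_3az,$$
with coefficients at most $1+2\lambda$ in absolute value. Since $\phi_k=16\|s^k\|^2-2$, each function is linear or is an even polynomial of degree at most four.

A linear function $v^\top X$ is represented by $\iota\equiv2v$. On the unit sphere, an even polynomial is a sum of even spherical harmonics. For such a harmonic $Y$, and with $\hat w=w/\|w\|$, the Funk–Hecke formula gives
$$\mathbb E[(\hat w^\top X)_+Y(\hat w)]=c_YY(X),\qquad c_Y\ne0$$
(see [12, Appendix D]). So $Y$ is represented by the bounded function $\iota(w)=Y(\hat w)\hat w/c_Y$. The seven functions are fixed, and hence $\Upsilon=C(1+\lambda)$ suffices.

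For regularity, write a unit vector as $w=(w^1,\dots,w^5,w^a)$. Fix an action and let $s\sim m_o$.

- If every $\|w^k\|\le1/20$, then $|w^\top(s,a)|\ge0.99/4-\sqrt5/20>1/8$.
- Otherwise, some $(w^k)^\top s^k$ is uniform on an interval of length at least $1/40$, independently of the other terms.

In both cases $\Pr(|w^\top(s,a)|\le u)\le80u$. By (4), $\sigma_\pi\le2\kappa\,\rho\times\mathrm{Unif}(\mathcal A)$, which gives $c=160\kappa$. ∎

The next lemma chooses $\rho$ and bounds the mass of the top levels by a Cramér–Lundberg supermartingale argument.

**Lemma 3.** (Start Distribution) There are $\tau,\delta$ and $C_\kappa\ge1/\tau$, depending only on $\kappa$, such that for every $x_0\le\tau$ we can choose $\mu_0$ and $\rho$ with the following properties. Assumption 3 holds, $\nu_\pi\le2\nu_{\pi'}$ for all $\pi,\pi'$, and
$$\mu_0(\mathcal S_{\mathsf D})\ge\delta/2,\qquad\rho(\mathrm{top})\le(C_\kappa x_0)^p.$$

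*Proof.* Write $m_{\mathsf T}=\frac12(m_{\mathsf T_1}+m_{\mathsf T_{-1}})$, and take $\mu_0=\delta m_{\mathsf D}+(1-\delta)m_{\mathsf T}$. Let $\nu^\circ$ be the occupancy measure started at $(x_0,0)$ with a fresh type. Then
$$\nu_\pi=\delta(1-\ell_\pi)m_{\mathsf D}+(1-\delta)m_{\mathsf T}+\delta\ell_\pi\nu^\circ.$$
The mass $N(o)$ that $\nu^\circ$ gives to a ladder label does not depend on $\theta$ or $\omega$. It is divided between the types according to $\alpha$. Thus $N(o)m_o=W_i\nu^\circ$ on the states of label $o$ and type $i$.

Let $\rho$ be the normalization of
$$\rho'=\delta m_{\mathsf D}+m_{\mathsf T}+\frac{\delta^2}{\sqrt\kappa\,W_-}\sum_{o\text{ on the ladder}}N(o)m_o.$$
On the ladder, $d\rho'/d\nu_\pi$ takes the two values $\kappa^{\pm1/2}\delta/\ell_\pi$, whose ratio is exactly $\kappa$. Elsewhere it equals $1+\mathcal O(\delta)$, with an absolute constant. By (10), these other values lie between the two ladder values once $\delta$ is small in terms of $\kappa$. This proves Assumption 3. Also $d\nu_\pi/d\nu_{\pi'}=1+\mathcal O(\delta)\le2$.

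Now set
$$A=\frac{4\kappa+1}{\Sigma},\qquad R=4\kappa+2\kappa A,\qquad\tau=R^{-2},\qquad\Phi(x)=(xe^{-Ax})^p.$$
We claim that, for $x\le\tau$,
$$\Gamma\sum_i\alpha_i(1-\zeta_i)\Phi(x_i)\le\Phi(x).\tag{12}$$
By (6), the numbers $v_i=\Gamma\alpha_ig_i^p=\Gamma\beta_ig_i$ sum to one. We have $x_i\ge g_ix$, and (7) gives $(1-\zeta_i)^{1-p}\le e^{2p\zeta_i}\le e^{4\kappa x}$. So the left side of (12), divided by $\Phi(x)$, is at most
$$\sum_iv_ie^{xR_i},\qquad R_i=4\kappa-Ap(g_i-1).$$
By (7), $|R_i|\le R$. Jensen's inequality gives $\sum_iv_ig_i=\Gamma\sum_i\beta_ig_i^2\ge1/\Gamma$, and (5) gives $p(1/\Gamma-1)\ge\Sigma$. Hence $\sum_iv_iR_i\le-1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
$$\sum_iv_ie^{xR_i}\le1-x+x^2R^2\le1,$$
which proves (12).

Let $k_*$ be the number of jumps needed to reach a top level, with $k_*=\infty$ if none is reached. On top levels, $\Phi\ge(\tau e^{-A})^p$. Optional stopping and (12) give
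$$\nu^\circ(\mathrm{top})\le\mathbb E[\Gamma^{k_*}]\le(x_0e^A/\tau)^p.$$
Finally, (4) gives $\rho(\mathrm{top})\le\kappa\delta\ell_\pi\nu^\circ(\mathrm{top})\le\nu^\circ(\mathrm{top})$. Take $C_\kappa=e^A/\tau$. ∎

**Lemma 4.** (Starting from the Initial Distribution) Lemma 3 also holds with $\rho=\mu_0$, if $p$ is replaced by $p-1$ and the constants may depend on $\kappa,\gamma,L$.

*Proof.* Put $h_i=\Gamma+(1-\Gamma)W_i/W_+$, so that $h_+=1$ and $h_-<1$. Give the step $x\mapsto x_i$ the weight $\alpha_ih_i(1-\zeta_i)$, and give a path the product of its weights. Let $I(x)$ be $I_0=(1-\gamma)\delta^2$ times the total weight of the paths from $x_0$ to $x$, including the empty path. Since $\sum_i\alpha_ih_i<1$, we have $\sum_xI(x)=\mathcal O(\delta^2)$.

Let $\rho=\mu_0$ be the normalization of
$$\mu'=\delta m_{\mathsf D}+m_{\mathsf T}+\sum_{x,j}\frac{I(x)}{\gamma W_+}\,m_{(x,j)}.$$
The unnormalized occupancy measure is the unique finite solution of $\nu'=(1-\gamma)\mu'+\gamma\nu'\mathcal P_\pi$.

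Suppose first that the discounted flow from $\mathsf D$ into the ladder equals $I_0$. Consider a level $x$ with total discounted inflow $I(x)$. At each phase, $\mu'$ gives type $i$ the mass $\mu_i=I(x)\beta_i/(\gamma W_+)$. The occupancy of type $i$ at phase $j$ is then
$$\gamma^jI(x)\alpha_i+(1-\gamma^{j+1})\mu_i=\mu_i\big(\gamma^{j+1}W_+/W_i+1-\gamma^{j+1}\big).$$
Multiplying its value at $j=L-1$ by $\gamma$ gives the discounted outflow $I(x)\alpha_ih_i$. This agrees with the definition of $I$, so we have found the solution on the ladder. There,
$$1\le d\nu'/d\mu'\le\gamma\kappa+1-\gamma<\kappa.$$

The actual flow from $\mathsf D$ is $(1-\gamma)\delta\ell_\pi=I_0(1+\mathcal O(\delta))$. The solution is linear and monotone in its sources, so this changes the ladder ratios by factors $1+\mathcal O(\delta)$. Off the ladder, the ratio is $1+\mathcal O(\delta)$. For small $\delta$ we obtain Assumption 3, $\nu_\pi\le2\nu_{\pi'}$ and $\mu_0(\mathcal S_{\mathsf D})\ge\delta/2$.

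By (6),
$$\sum_i\alpha_ih_i(1-\zeta_i)x_i^{p-1}=x^{p-1}\sum_i\beta_ih_i(1-\zeta_i)^{2-p}.$$
Since $\sum_i\beta_ih_i<1$, this is at most $x^{p-1}$ for all $x\le\tau$ once $\tau$ is small. Iterating gives $\sum_{x>\tau}I(x)x^{p-1}\le I_0x_0^{p-1}$. Hence $\rho(\mathrm{top})=\mathcal O(x_0^{p-1})$. ∎

**Lemma 5.** (Indistinguishability) Draw $\omega$ uniformly. For any learner with $n$ trajectories, the laws of its observations under $\theta=1$ and $\theta=-1$ are within total variation distance
$$n\rho(\mathrm{top})+2n^2(L+1)^2/M.$$

*Proof.* Consider an ideal process with the same dynamics of labels and types. In it, the type is a hidden variable, and each state is drawn from $m_o$ regardless of its type. A trajectory that starts on the ladder draws its first type from $\beta$.

The real process can also be generated by drawing each type before its state. For a state of type $i$, the cell $\lfloor\psi\rfloor$ is uniform. The fractional part of $\psi$ is $(u-\omega_{\lfloor\psi\rfloor})\bmod1$, where $u$ is uniform on $[0,\beta_+)$ or $[\beta_+,1)$ according to $i$.

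If no earlier ladder state used this cell, then $\omega_{\lfloor\psi\rfloor}$ is independent of the past. The state then has law $m_o$, independently of all types. So the two processes can be coupled until a cell repeats. For each $\theta$, a repeat has probability at most $n^2(L+1)^2/M$.

In the ideal process, only jumps depend on $\theta$. A type drawn from $\alpha$ at time $t\ge1$ is first used in transition number $t+L$, after the trajectory has ended. So a trajectory contains at most one jump, and that jump uses a type with law $\beta$.

From a non-top level, the jump therefore leads to $(x_i,0)$ with probability $\beta_i(1-\zeta_i)$. By (8), it leads to each absorbing label with the same probability $\beta_+\zeta_+=\beta_-\zeta_-$. These probabilities do not involve $\theta$. The ideal observations for the two signs can thus be coupled until some trajectory starts at a top level, which has probability at most $n\rho(\mathrm{top})$. ∎

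We can now prove the theorem.

*Proof of Theorem 1.* Use Lemma 3, and set
$$x_0=\frac{800\,\epsilon}{\lambda\delta^3},\qquad c_\kappa=\frac{\delta^3}{2400\,C_\kappa}.$$
If $\epsilon\le c_\kappa\lambda$, then $x_0\le\tau$. If $n\le(c_\kappa\lambda/\epsilon)^p$, then $n\rho(\mathrm{top})\le3^{-p}\le1/9$. For large $M$, the distance in Lemma 5 is at most $1/3$.

By (10) and (11), the gaps of any policy under the two signs do not depend on $\omega$, and their sum is at least
$$\lambda\delta^3x_0/384>2\epsilon.$$
So no policy has gap at most $\epsilon$ under both signs. The two failure probabilities, averaged over $\omega$, therefore sum to at least $2/3$. Some pair $(\theta,\omega)$ has failure probability at least $1/3$.

Lemmas 2 and 3 supply the listed properties, which proves (a). Part (b) follows in the same way from Lemma 4, with a smaller constant. ∎

### 3.4 Proof of Theorem 2

Put $p_0=\max\{p^*,2+b\}$. The main step is the following bound on the critic, proved in Section 3.6.

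**Lemma 6.** (Critic Error) Suppose we have $n$ independent trajectories of a deterministic policy $\pi$, started from $\rho$, with $n$ sufficiently large. With probability at least $1-1/n$, the function $\tilde V_{\pi,y}$ passes, and every $f$ that passes satisfies
$$\mathbb E_\rho|f-\tilde V_{\pi,y}|=\tilde{\mathcal O}(n^{-1/p_0}).$$

**Lemma 7.** (One-step Improvement) Fix $y$ and a comparison policy $\pi^*$, and let $D_k=J_\lambda^y(\pi^*)-J^y_\lambda(\pi_{k,y})$. Suppose that $\mathbb E_\rho|\hat V_{k,y}-\tilde V_{\pi_{k,y},y}|\le\epsilon'$, and that every score in the policy update is within $\epsilon'$ of its expectation. Then
$$D_{k+1}\le(1-\kappa^{-2})D_k+\frac{6\kappa^2\epsilon'}{1-\gamma}.$$

*Proof.* Drop $y$ from the notation, and write $Q,V$ for the value functions of $\pi_k$. For any $\pi$, we have $\gamma\nu_\pi\mathcal P_\pi\le\nu_\pi$. Assumption 3 then gives $\gamma\rho\mathcal P_\pi\le\kappa\rho$. So the score of $\pi\in\Pi$ is within $(1+\kappa)\epsilon'$ of $\mathbb E_\rho[Q(s,\pi(s))]$.

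Some member of $\Pi$ is within $2\epsilon'$ of $\max_aQ(s,a)$ at every state. Therefore the nonnegative function $e(s)=\max_aQ(s,a)-Q(s,\pi_{k+1}(s))$ satisfies
$$\mathbb E_\rho[e]\le(4+2\kappa)\epsilon'\le6\kappa\epsilon'.$$

The performance difference identity [13] states that
$$(1-\gamma)\big(J^y_\lambda(\pi)-J^y_\lambda(\pi_k)\big)=\mathbb E_{\sigma_\pi}[Q-V].$$
Put $G=\max_aQ-V\ge0$. Applying the identity to $\pi_{k+1}$ and to $\pi^*$, and using (4), gives
$$\begin{aligned}(1-\gamma)(D_k-D_{k+1})&=\mathbb E_{\nu_{\pi_{k+1}}}[G-e]\\&\ge\kappa^{-2}\mathbb E_{\nu_{\pi^*}}[G]-6\kappa^2\epsilon'\\&\ge\kappa^{-2}(1-\gamma)D_k-6\kappa^2\epsilon'.\qquad∎\end{aligned}$$

**Lemma 8.** (Entropy of the Network Class) $\log\mathcal N(\mathcal F_{\Upsilon,\infty},u)=\mathcal O(d\Upsilon^2/u^2)$.

*Proof.* Let $\Psi(X)$ be the function $w\mapsto\mathbf 1\{w^\top X>0\}X$, viewed in the Gaussian $L^2$ space. Members of the class have the form $\langle\iota,\Psi(X)\rangle$ with $\|\iota\|\le\Upsilon$.

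The signs of $w^\top X$ and $w^\top X'$ differ with probability $\angle(X,X')/\pi\le\|X-X'\|/\|X'\|$. Hence $\|\Psi(X)-\Psi(X')\|^2\le6\|X-X'\|$ on the unit ball, and $\Psi(0)=0$. By Dudley's entropy integral, the canonical Gaussian process indexed by these features has expected supremum $\mathcal O(\sqrt d)$ in absolute value.

The dual Sudakov inequality [14, Section 3.3] says the following. For a seminorm $\|\cdot\|_*$ on a Euclidean space and a standard Gaussian vector $g$, the unit ball has logarithmic $u$-packing number $\mathcal O((\mathbb E\|g\|_*)^2/u^2)$.

A finite $u$-separated family in our class is separated on finitely many inputs. Apply the inequality in the span of their features, with the maximum over those inputs as the seminorm. This bounds the packing number, and hence the covering number. ∎

*Proof of Theorem 2.* Condition on the earlier iterations. Each trajectory of the first batch is kept with probability exactly $|\mathcal A|^{-L}$. The kept trajectories are independent trajectories of $\pi_{k,y}$ from $\rho$.

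Choose $T=\tilde{\mathcal O}(\epsilon^{-p_0})$ large enough. A Chernoff bound and Lemma 6 give the first hypothesis of Lemma 7. Hoeffding's inequality gives the second, because $\log|\Pi|=\tilde{\mathcal O}(\epsilon^{-b})$ and $p_0\ge2+b$. There are only $\tilde{\mathcal O}(\epsilon^{-1/2})$ pairs $(k,y)$. So both hypotheses hold for all of them with probability at least $9/10$.

On this event, for every $y\in\mathcal Y$ and every $\pi^*$,
$$D_K\le2B(1-\kappa^{-2})^{K-1}+\frac{6\kappa^4\epsilon'}{1-\gamma}\le\frac\epsilon2.$$
By (1), some $y\in\mathcal Y$ has $J^y_\lambda(\pi^*)\ge J_\lambda(\pi^*)-\epsilon/4$. Since $\mu_0\le\nu_\pi/(1-\gamma)\le\kappa\rho/(1-\gamma)$, each quantity compared in the output step is within $\epsilon/24$ of $J_\lambda^y(\pi_{K,y})$. Finally, $J_\lambda\ge J^y_\lambda$ by (1). The gap is therefore at most $\epsilon/2+\epsilon/4+\epsilon/12<\epsilon$.

The algorithm uses $2KT=\tilde{\mathcal O}(\epsilon^{-p_0})$ trajectories. Lemma 8 gives $b=2$ for the network class, and a volume argument gives $b=0$ in finite dimension. ∎

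### 3.5 Proof of Lemma 1

*Proof.* For a fixed mean, convexity shows that $\mathbb E[Z^q]$ is largest when $Z\in\{1,\kappa\}$. Thus
$$\mathcal K(\kappa,q)=\max_{0\le t\le1}\frac{1+t(\kappa^q-1)}{(1+t(\kappa-1))^q}.$$
For $q>1$, the ratio equals $1$ at the endpoints and exceeds $1$ between them. So the maximizer is interior, and differentiation gives the closed form.

Write $W=Z/\mathbb EZ$ and $k(q)=\log\mathcal K(\kappa,q)=\max\log\mathbb E[W^q]$. This is a finite supremum of convex functions, so it is convex.

If $\mathbb EZ=m$, the same two-point reduction gives the sharp bound
$$\mathbb E[W\log W]\le\frac{\kappa\log\kappa}{\kappa-1}\Big(1-\frac1m\Big)-\log m.$$
The right side is largest at $m=\kappa\log\kappa/(\kappa-1)\in(1,\kappa)$, where it equals $\Sigma$.

Under the probability measure with density $W$, the variable $\log W$ lies in an interval of length $\log\kappa$. Its moment generating function at $q-1$ is $\mathbb E[W^q]$. Jensen's inequality and Hoeffding's lemma therefore give
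$$(q-1)\Sigma\le k(q)\le(q-1)\Sigma+\tfrac18(q-1)^2\log^2\kappa.$$
Together with convexity, this shows that $k$ is continuous and strictly increasing from $0$ to $\infty$. Hence (2) has a unique solution.

Substituting $q-1=1/(p^*-1)$ and $k(q)=\log(1/\Gamma)$ gives
$$\Sigma\le(p^*-1)\log(1/\Gamma)\le\Sigma+\frac{\log^2\kappa}{8(p^*-1)}.$$
The left inequality is the lower bound in (5). Inserting that bound into the last term gives the upper bound. ∎

### 3.6 Proof of Lemma 6

The TD analysis in [1] rests on a second-moment contraction under on-policy sampling. Under a mismatch $\kappa$, a contraction survives in every moment above $p^*$.

**Lemma 9.** (Moment Contraction) Let $s_0\sim\rho$ and follow $\pi$. For every $p\ge p^*$ and every bounded function $u\ge0$,
$$\Gamma\,\mathbb E\big[u(s_0)^{p-1}u(s_L)\big]\le\Gamma^{1-p^*/p}\,\mathbb E_\rho[u^p].$$

*Proof.* Write $\nu=\nu_\pi$, $Z=d\rho/d\nu$ and $q=p/(p-1)$. We may assume $\mathbb E_\nu[u^p]>0$. The definition of $\nu$ gives $\Gamma\nu\mathcal P_\pi^L\le\nu$. By Hölder's inequality,
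$$\mathbb E\big[u(s_0)^{p-1}u(s_L)\big]\le\big(\mathbb E_\nu[Z^qu^p]\big)^{1/q}\big(\Gamma^{-1}\mathbb E_\nu[u^p]\big)^{1/p}.$$
Now apply the definition of $\mathcal K$ to $Z/c_\pi$, under the probability measure proportional to $u^p\,d\nu$. This gives
$$\mathbb E_\nu[Z^qu^p]\le\mathcal K(\kappa,q)\,\big(\mathbb E_\rho[u^p]\big)^q\big(\mathbb E_\nu[u^p]\big)^{1-q}.$$
The powers of $\mathbb E_\nu[u^p]$ cancel. So the left side of the lemma is at most $(\Gamma\mathcal K(\kappa,q))^{1/q}\,\mathbb E_\rho[u^p]$.

By (2) and the convexity in Lemma 1, $\mathcal K(\kappa,q)\le\Gamma^{-(p^*-1)/(p-1)}$. Substituting this bound proves the claim. ∎

*Proof of Lemma 6.* Work in units where $B=1$, write $V=\tilde V_{\pi,y}\in\mathcal G$, and take $n$ large enough that $\eta\le1/4$. For $f\in\mathcal G$ and $h=f-V$, we have $|\Delta_f|\le2$ and
$$\mathbb E[\Delta_f\mid s_0]=h(s_0)-\Gamma\,\mathbb E[h(s_L)\mid s_0].\tag{13}$$

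*First, we control the tests.* By Bernstein's inequality and a union bound, the following hold with probability at least $1-1/n$. For all $x\in\mathcal T$, all test sets $E$ at scale $x$ and all $f\in\mathcal G_x$,
$$|(\hat{\mathbb E}-\mathbb E)[\mathbf 1_E\Delta_f]|\le\sqrt{\frac{8\rho(E)\Lambda_x}n}+\frac{8\Lambda_x}{3n}\le\eta x\rho(E)+4\varepsilon_x,$$
$$|\hat\rho(E)-\rho(E)|\le\tfrac12\rho(E)+2\Lambda_x/n.$$
Since $\eta x\le1/2$, the second line gives
$$\eta x\rho(E)\le2\eta x\hat\rho(E)+\varepsilon_x,\qquad\eta x\hat\rho(E)\le2\eta x\rho(E)+\varepsilon_x.$$
Replacing $f$ by its nearest net point changes $\Delta_f$ by at most $2\eta x$. So, for every $f\in\mathcal G$,
$$|(\hat{\mathbb E}-\mathbb E)[\mathbf 1_E\Delta_f]|\le3\eta x\rho(E)+2\eta x\hat\rho(E)+4\varepsilon_x.$$
By (13), $\mathbb E[\mathbf 1_E\Delta_V]=0$, so $V$ satisfies (3). The same inequalities show that every $f$ that passes satisfies
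$$|\mathbb E[\mathbf 1_E\Delta_f]|\le23\big(\eta x\rho(E)+\varepsilon_x\big).\tag{14}$$

*Second, we apply (14) to the level sets of the error.* Fix an $f$ that passes. Put $u=\max\{h,0\}$ and $v=\Gamma\,\mathbb E[u(s_L)\mid s_0]$. Let $f_x$ and $V_x$ be the nearest net points to $f$ and $V$, and take $E=\{f_x-V_x>x\}$. Then
$$\{u>(1+2\eta)x\}\subset E\subset\{u>(1-2\eta)x\}.$$
On $E$ we have $h=u$ and $x\le2u$. By (13) and (14),
$$\mathbb E_\rho[u\mathbf 1_E]\le\mathbb E_\rho[(v+46\eta u)\mathbf 1_E]+23\varepsilon_x.$$
For $t\in[1/n,2]$, choose $x\in\mathcal T\cap[t,(1+\eta)t]$. Using the entropy bound, we obtain, uniformly in $t$,
$$\mathbb E_\rho\big[u\,\mathbf 1\{u>(1+4\eta)t\}\big]\le\mathbb E_\rho\big[(v+46\eta u)\,\mathbf 1\{u>(1-2\eta)t\}\big]+\tilde{\mathcal O}\Big(\frac{t^{-1-b}}n\Big).\tag{15}$$

*Third, we integrate over the scales.* Let $p=p_0+1/\log n$. Multiply (15) by $(p-1)t^{p-2}$ and integrate over $[1/n,2]$. Since $p\ge2+b$, the last term contributes $\tilde{\mathcal O}(1/n)$. Extending the integral of the left side to $(0,2]$ adds at most $2n^{1-p}\le2/n$. As $u\le2$, it follows that
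$$\frac{\mathbb E_\rho[u^p]}{(1+4\eta)^{p-1}}\le\frac{\mathbb E_\rho[u^{p-1}v]+46\eta\,\mathbb E_\rho[u^p]}{(1-2\eta)^{p-1}}+\tilde{\mathcal O}(1/n).$$
By Lemma 9, $\mathbb E_\rho[u^{p-1}v]\le(1-c'/\log n)\,\mathbb E_\rho[u^p]$ for a constant $c'>0$. Because $\eta=1/\log^2n$, the terms involving $\eta$ are absorbed for large $n$. We conclude that $\mathbb E_\rho[u^p]=\tilde{\mathcal O}(1/n)$.

The tests are two-sided, so the same argument with $E=\{V_x-f_x>x\}$ bounds the negative part of $h$. Since $n^{1/p_0-1/p}\le e$,
$$\mathbb E_\rho|h|\le\big(\mathbb E_\rho|h|^p\big)^{1/p}=\tilde{\mathcal O}(n^{-1/p_0}).\qquad∎$$
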